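\documentclass[10pt,a4paper,DIV=10]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks]{hyperref}

\newcommand{\NN}{\mathbb N}
\newcommand{\UU}{\mathbb U}
\newcommand{\dd}{\mathcal D}
\newcommand{\ii}{\mathcal I}
\newcommand{\LL}{\mathcal L}
\newcommand{\FO}{\mathsf{FO}}
\newcommand{\FOTI}{\mathsf{FO}(\mathsf{TI})}
\newcommand{\ti}{t.\kern1pt i.}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\adom}{adom}
\DeclareMathOperator{\sh}{sh}
\DeclareMathOperator{\lev}{lev}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\Ex}{E}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
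\newtheorem{remark}[theorem]{Remark}

\title{Compactness and Finite Approximation of\\
Infinite Tuple-Independent Databases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A countably infinite tuple-independent probabilistic database (PDB) is given by
a convergent series of fact probabilities. Grohe and Lindner (PODS '19), who
introduced the model, asked which PDBs are first-order views of such databases,
whether there are concise approximate representations, and how efficiently
queries can be evaluated. We address all three questions.

We characterize the first-order views by a compactness theorem. A countable PDB
is such a view if and only if its restrictions to finite sets of elements are
images of finite tuple-independent PDBs under one common first-order view, with
one common bound on the expected size. Next, fix a schema and a bound on the
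expected size. However slowly its series converges, a tuple-independent PDB
then agrees with a finite one that has $O(1/\eps)$ facts, up to an additive
error $\eps$ on all generic Boolean queries with a bounded number of constants.
For queries without constants, a summary of
$(1/\eps)^{O(1/\log\log(1/\eps))}$ bits suffices. In the worst case, both
bounds are optimal up to the hidden constants.

Again for a fixed schema and bounded expected size, the probability of every
fixed generic polynomial-time Boolean query can be approximated
deterministically with additive error $\eps$ in time $\eps^{-(r-1)-o(1)}$, where
$r\ge2$ bounds the arity. To this one adds near-linear time for reading facts
until the rest of the series is at most $\eps/4$. On binary schemas, the first
term is almost quadratically smaller than the cost of sampling. The exponent is
optimal for deterministic algorithms that use the query as a black box.
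\end{abstract}

\section{Introduction}

A finite probabilistic database (PDB) treats every fact that it does not list
as impossible. Ceylan, Darwiche and Van den Broeck \cite{CDV} relaxed this
closed-world assumption over a finite universe, and Grohe and Lindner
\cite{GL19} allowed the universe to be infinite. In their model each instance
is finite, but there may be infinitely many instances. The basic objects are
the countable \emph{tuple-independent} (\ti) PDBs, in which every fact $f$
occurs independently with some probability $p_f$. Such a PDB exists precisely
when $\sum_fp_f$ converges. The value of this sum is the expected size of an
instance, and we call it the \emph{mass} of the PDB.

Much of the finite theory does not transfer directly. Every finite PDB is a
first-order view of a \ti{} PDB \cite{SORK}, but this fails for countable PDBs
\cite{GL19}. The class $\FOTI$ of PDBs for which it holds has been described
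only by necessary and sufficient conditions that do not match \cite{CGLS}.
Approximation and query evaluation have relied on truncating the series, which
can be very expensive. Think of a knowledge base whose unlisted facts may
mention arbitrary strings. If the $i$th of these facts has probability
proportional to $1/(i\log^2i)$, then one must keep $2^{\Theta(1/\eps)}$ facts
before the rest has mass below $\eps$. Even for probabilities proportional to
$1/i^2$, the algorithm of \cite{GL19,GL22} hands $\Theta(1/\eps)$ facts to an
exact evaluation procedure, for a problem that is $\#\mathsf P$-hard in general
\cite{DS}. The conclusions of \cite{GL19} accordingly ask for the exact
boundary of $\FOTI$, for concise approximate representations, and for efficient
approximation algorithms.

In this paper, we approach these questions through one property of database
queries: they are \emph{generic}, that is, invariant under renaming the
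elements that are not constants of the query. If an element occurs in only one
fact of an instance, its identity is therefore irrelevant and we may replace it
by a blank. The masses of the resulting partially blank facts, which we call
\emph{patterns}, control all query probabilities.

In Section~\ref{sec:finite}, we show that query probabilities are Lipschitz
continuous in the \emph{maximum} norm of the pattern masses. It follows that,
for a fixed schema and bounded mass, every \ti{} PDB can be replaced by one with
$O(1/\eps)$ facts. The additive error is at most $\eps$ on all generic Boolean
queries with a bounded number of constants (Theorem~\ref{thm:finite}), and the
number of facts is optimal. As an application, the upper and lower
probabilities of a first-order query over \emph{all} independent open-world
completions of bounded mass can be computed to any additive precision.

Section~\ref{sec:def} contains our main structural result
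(Theorem~\ref{thm:compact}). \emph{A countable PDB belongs to $\FOTI$ if and
only if its finite restrictions have finite \ti{} representations with a common
view and bounded mass.} It is even enough that these representations be
approximately correct. The difficulty is that a sequence of \ti{} PDBs need not
have a \ti{} limit, because mass can escape to ever new elements. We identify
the limits and represent them exactly. The criterion is not a growth condition
on the probabilities, and we show that no such condition exists
(Proposition~\ref{pro:explicit}).

In Section~\ref{sec:eval}, we give a deterministic additive approximation
algorithm for all generic polynomial-time Boolean queries
(Theorem~\ref{thm:alg}). For a fixed query and bounded mass, it reads the
truncated series in near-linear time and then takes time $\eps^{-(r-1)-o(1)}$,
where $r\ge2$ bounds the arity. For binary schemas this is $\eps^{-1-o(1)}$,
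compared with $\eps^{-2}$ for Monte Carlo sampling. The exponent is optimal for
deterministic black-box algorithms. The inequality behind the algorithm also
yields summaries of size subpolynomial in $1/\eps$ for queries without
constants (Section~\ref{sec:summary}). All these bounds concern the dependence
on $\eps$ when the mass is bounded, as it is for any one infinite \ti{} PDB.
They do not give efficient algorithms when the mass grows with the input.

\subsection*{Related Work}

The closest work is that of Carmeli, Grohe, Lindner and Standke \cite{CGLS}.
They prove that $\FOTI$ is closed under first-order conditioning and contains
all block-independent-disjoint PDBs, and they give the conditions mentioned
above. We use their closure theorem and their sufficient condition. The gadgets
in Lemma~\ref{lem:exact} adapt their idea of spreading a world over several
linked facts. Open-world completions with a mass constraint were studied over
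finite universes by Friedman and Van den Broeck \cite{FV}.

The limit objects of Section~\ref{sec:def} have relatives in the theory of
exchangeability. Ordering elements by their weight, and treating the escaping
mass as elements that occur only once, goes back to Kingman \cite{Kingman}.
Crane and Dempsey \cite{CD} extended this to relational structures. Finite
approximations of particular infinite random measures are studied in Bayesian
nonparametrics \cite{NHMMB}. Our approximations use the rounding theorem of
Beck and Fiala \cite{BF}.

For unions of conjunctive queries on finite PDBs of arbitrary mass,
deterministic approximations follow from algorithms for counting the solutions
of DNF formulas \cite{LV,GMR}. These do not cover negation or recursion. The
Cauchy--Schwarz step in Lemma~\ref{lem:sqrt} is a special case of Finner's
inequality \cite{Finner}, a weighted form of the bound on join sizes in
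\cite{AGM}. The way we turn it into an enumeration procedure is modeled on
worst-case optimal join algorithms \cite{NPRR}.

\section{Preliminaries}

We write $\NN$ for the positive integers and $[n]$ for $\{1,\dots,n\}$.
Logarithms are binary.

\subsection{Databases, Queries and Views}

The universe $\UU=\{u_1,u_2,\dots\}$ is countably infinite, and
$\UU_n\coloneqq\{u_1,\dots,u_n\}$. A schema $\tau$ is a finite set of relation
symbols, and $r\ge2$ denotes an upper bound on their arities. An
\emph{instance} $D$ is a finite set of facts. We write $|D|$ for their number
and $\adom(D)$ for the set of elements that occur in them. The
\emph{restriction} $D|_A$ consists of the facts of $D$ whose arguments all lie
in $A$.

A Boolean query $Q$ maps instances to $\{0,1\}$. For a finite set
$A\subseteq\UU$ of \emph{constants}, $Q$ is \emph{$A$-generic} if it is
invariant under all permutations of $\UU$ that fix $A$ pointwise. It is
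\emph{generic} if it is $A$-generic for some finite $A$. An \emph{$\FO$-view}
has one first-order formula, possibly with constants, for each target relation.
As in \cite{CGLS}, variables range over the active domain together with the
constants of the formula. $\FO$-views are closed under composition.

\subsection{Probabilistic Databases}

A PDB is a probability distribution on the countably many instances of a
schema. Views and restrictions are applied to PDBs instance by instance. For a
family $p=(p_f)$ of numbers in $[0,1]$ with finite mass
$\norm p\coloneqq\sum_fp_f$, we denote by $\ii_p$ the \ti{} PDB with these fact
probabilities. It is \emph{finite} if $p$ has finite support. We write $P_p(Q)$
for the probability that $Q$ holds in $\ii_p$. Coupling the facts one by one
gives
\begin{equation}\label{eq:couple}
|P_p(Q)-P_{p'}(Q)|\le\sum_f|p_f-p'_f|.
\end{equation}
A \emph{truncation} of $p$ sets all but finitely many $p_f$ to $0$. The class
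$\FOTI$ consists of the PDBs $V(\ii_p)$ with $V$ an $\FO$-view.

\begin{fact}[{\cite[Lemma 3.2, Section 4, Section 5.1]{CGLS}}]\label{fac:cgls}
\leavevmode
\begin{enumerate}
\item[(a)] $\Ex_{I\sim\ii_p}|I|^j\le(\norm p+j)^j$ for all $j\in\NN$.
\item[(b)] If a first-order sentence $\varphi$ has positive probability in
$\ii_p$, then every $\FO$-view of the conditioned PDB $\ii_p\mid\varphi$ is in
$\FOTI$.
\item[(c)] A PDB with probability measure $P$ is in $\FOTI$ if
$\sum_{D\ne\emptyset}|D|\,P(\{D\})^{c/|D|}<\infty$ for some $c\in\NN$.
\end{enumerate}
\end{fact}

\subsection{Patterns}

A \emph{pattern} is like a fact, except that its arguments may also be
\emph{blanks} $*_1,\dots,*_r$, numbered in order of first occurrence. For a
pattern $g$, the set $\adom(g)$ contains its arguments other than blanks. For
$B\subseteq\UU$, the pattern $g/B$ arises by replacing each element outside $B$
with a new blank of its own and renumbering. For example,
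$R(a,b,a)/\{b\}=R(*_1,b,*_1)$.

A fact $f$ \emph{matches} $g$ if $f/\adom(g)=g$. Thus $f$ matches at most $2^r$
patterns, namely $f/C$ for $C\subseteq\adom(f)$. We define
\[
m_p(g)\coloneqq\sum_{f\text{ matches }g}p_f,\qquad
m_p^B(g)\coloneqq\sum_{f:\,f/B=g}p_f,\qquad
\ell_p(a)\coloneqq\sum_{f:\,a\in\adom(f)}p_f,
\]
and call $m_p(g)$ the \emph{mass} of $g$ and $\ell_p(a)$ the \emph{load} of
$a$. Clearly,
\begin{equation}\label{eq:load}
\sum_gm_p(g)\le2^r\norm p,\qquad \sum_a\ell_p(a)\le r\norm p,\qquad
m_p(g)\le\ell_p(a)\ \text{ for }a\in\adom(g).
\end{equation}
A pattern $h$ \emph{refines} $g$ if $h/\adom(g)=g$. It is a pattern
\emph{over} $B$ if $\adom(h)\subseteq B$.

\begin{lemma}\label{lem:ie}
Let $B$ be finite and let $g$ be a pattern over $B$. With $h$ ranging over the
patterns over $B$ that refine $g$,
\[
m_p(g)=\sum_hm_p^B(h)\qquad\text{and}\qquad
m_p^B(g)=\sum_h(-1)^{|\adom(h)|-|\adom(g)|}\,m_p(h).
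\]
\end{lemma}

\begin{proof}
A fact $f$ matches $g$ if and only if $f/B$ refines $g$, which gives the first
identity. For the second, a fact that does not match $g$ matches no $h$. If $f$
matches $g$, then the patterns $h$ that it matches are the $f/C$ with
$\adom(g)\subseteq C\subseteq\adom(f)\cap B$. Their signs add up to $1$ if
$\adom(f)\cap B=\adom(g)$, that is, if $f/B=g$. Otherwise they add up to $0$.
\end{proof}

\section{Finite Approximations}\label{sec:finite}

The bound \eqref{eq:couple} adds up the errors of all facts, and this is why
truncation depends on the rate of convergence. For generic queries we can use
the distance
\[
\delta(p,p')\coloneqq\sup_g|m_p(g)-m_{p'}(g)|
\]
instead.

\begin{lemma}\label{lem:lip}
For every schema $\tau$ there is a constant $c_\tau$ such that, whenever
$\norm p,\norm{p'}\le\mu$ and $Q$ is $A$-generic,
\[
|P_p(Q)-P_{p'}(Q)|\le c_\tau\,(|A|+\mu+1)^r\,\delta(p,p').
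\]
\end{lemma}

\begin{proof}
Truncation changes query probabilities and pattern masses by at most the
removed mass. So we may assume that $p$ and $p'$ have finite support. Let
$p(t)\coloneqq(1-t)p+tp'$. Since a query probability is multilinear in the fact
probabilities,
\[
\frac{d}{dt}P_{p(t)}(Q)=\Ex_{I\sim\ii_{p(t)}}\sum_f(p'_f-p_f)\,d_I(f),
\qquad d_I(f)\coloneqq Q(I\cup\{f\})-Q(I\setminus\{f\}).
\]
Fix $I$ and let $B\coloneqq A\cup\adom(I)$. If $f\ne f'$ and $f/B=f'/B$, then
neither fact is in $I$, and some permutation that fixes $B$ pointwise maps $f$
to $f'$. Hence $d_I(f)$ depends only on $f/B$. As $|d_I(f)|\le1$, the inner sum
is at most $\sum_g|m_{p'}^B(g)-m_p^B(g)|$ in absolute value, where $g$ ranges
over the patterns over $B$.

We expand each term by Lemma~\ref{lem:ie}. There are at most $|\tau|(|B|+r)^r$
patterns over $B$, and each refines at most $2^r$ patterns. So the inner sum is
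bounded by
\[
2^r|\tau|\,(|A|+r|I|+r)^r\,\delta(p,p').
\]
Take the expectation using Fact~\ref{fac:cgls}(a), and integrate over
$t\in[0,1]$.
\end{proof}

\subsection{Construction}

Each fact contributes to boundedly many pattern masses. This is the situation
of the following classical result.

\begin{fact}[Beck and Fiala \cite{BF}]\label{fac:bf}
Let $(y_f)_{f\in F}$ be finitely many reals. Consider a family of subsets of
$F$ in which every $f$ occurs at most $t$ times. Then there are
$z_f\in\{\lfloor y_f\rfloor,\lceil y_f\rceil\}$ such that
$|\sum_{f\in S}(z_f-y_f)|\le t$ for every set $S$ of the family.
\end{fact}

\begin{theorem}\label{thm:finite}
For every schema there is a constant $c$ such that the following holds. Let
$\norm p\le\mu$ and $q\in\NN$. Then there is a \ti{} PDB $\ii_{p'}$ of mass at
most $\mu$, whose support is contained in that of $p$ and whose fact
probabilities are multiples of $1/q$, such that
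\[
|P_p(Q)-P_{p'}(Q)|\le\frac{c\,(|A|+\mu+1)^r}{q}
\]
for all finite $A$ and all $A$-generic Boolean queries $Q$. In particular,
$\ii_{p'}$ has at most $q\mu$ facts.
\end{theorem}

\begin{proof}
Choose a finite subset $F$ of the support of $p$ outside of which the mass is
at most $1/q$. Apply Fact~\ref{fac:bf} to $y_f\coloneqq qp_f$. The family
consists of $F$ itself and, for each pattern, the set of facts of $F$ that
match it. We can take $t=2^r+1$, and obtain integers $0\le z_f\le q$ with
$\sum_fz_f\le q\mu+t$. Decrease these integers by $\min\{t,\sum_fz_f\}$ units
in total, keeping them nonnegative. Let $p'_f\coloneqq z_f/q$ on $F$ and
$p'_f\coloneqq0$ elsewhere. Then $\norm{p'}\le\mu$ and
$\delta(p,p')\le(2t+1)/q$, so Lemma~\ref{lem:lip} applies.
\end{proof}

The PDB $\ii_{p'}$ does not depend on $A$. It therefore also approximates the
probabilities of all answer tuples of a non-Boolean query, since the entries of
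a tuple can be counted as constants. The dependence on the error is optimal.

\begin{proposition}\label{pro:factslower}
For every $0<\eps\le1/10$ there is a \ti{} PDB of mass $1$ with the following
property. Every \ti{} PDB that agrees with it up to $\eps$ on the three queries
``$|I|=j$'', $j=0,1,2$, has at least $1/(112\eps)$ facts.
\end{proposition}

\begin{proof}
Consider a \ti{} PDB with $t$ facts, and let $P_j$ be the probability of
$|I|=j$. If $P_0>0$, then with $w_f\coloneqq p_f/(1-p_f)$ we have
$P_1=P_0\sum_fw_f$ and
\[
P_1^2-2P_0P_2=P_0^2\sum_fw_f^2\ge P_1^2/t,
\]
with equality if all $p_f$ are equal. Take $M\ge1/\eps$ facts of probability
$1/M$. Here $P_0\ge1/4$, $P_1\ge1/e$, and the left-hand side is at most $\eps$.
In an approximating PDB we thus have $P_0>0$, $P_1\ge1/4$, and a left-hand side
of at most $7\eps$. Hence $1/(16t)\le7\eps$.
\end{proof}

\subsection{Completions of Bounded Mass}

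The completions constructed in \cite[Section 5.1]{GL19} require a probability
for every unlisted fact. One may prefer to commit only to a bound $\mu$ on the
expected number of missing facts. Let $\dd$ be a finite PDB. A
\emph{$\mu$-completion} of $\dd$ is the distribution of $D\cup I$ for
independent $D\sim\dd$ and $I\sim\ii_p$, where $\norm p\le\mu$, all $p_f<1$,
and $p$ vanishes on the facts of $\dd$.

\begin{corollary}\label{cor:completions}
Given a finite PDB $\dd$ with rational probabilities, a first-order sentence
$Q$ and rationals $\mu,\eps>0$, one can compute the supremum and the infimum of
the probability of $Q$ over all $\mu$-completions of $\dd$, with additive error
$\eps$.
\end{corollary}

\begin{proof}
By \eqref{eq:couple}, allowing $p_f=1$ changes neither value. Let $A$ consist
of the constants of $Q$ and the elements of $\dd$. For each instance $D$ of
$\dd$, the query $I\mapsto Q(D\cup I)$ is $A$-generic. By
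Theorem~\ref{thm:finite}, it suffices to consider families $p$ of multiples of
$1/q$, where $q\coloneqq\lceil c(|A|+\mu+1)^r/\eps\rceil$. Up to permutations
that fix $A$ pointwise, there are finitely many of mass at most $\mu$, and we
evaluate $Q$ for all of them.
\end{proof}

The bound on the mass is essential. Without it, and for the empty database, the
supremum is $1$ if $Q$ has a finite model and $0$ otherwise. These cases cannot
be told apart, by Trakhtenbrot's theorem.

\section{A Characterization of Definability}\label{sec:def}

For a PDB $\dd$ and a finite set $A$, the restriction $\dd|_A$ is a finite PDB.
It is therefore an $\FO$-view of a finite \ti{} PDB. We show that $\dd$ itself
has a representation as soon as these finite representations are uniform in two
respects.

\begin{theorem}[Compactness]\label{thm:compact}
For every countable PDB $\dd$, the following are equivalent.
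\begin{enumerate}
\item[(1)] $\dd\in\FOTI$.
\item[(2)] There are an $\FO$-view $V$ and a number $\mu$ such that for every
finite $A\subseteq\UU$ there is a finite \ti{} PDB $\ii$ of mass at most $\mu$
with $V(\ii)=\dd|_A$.
\item[(3)] There are an $\FO$-view $V$ and $c\in\NN$ such that for every $n$
there is a \ti{} PDB $\ii$ of mass at most $c$, with all fact probabilities
multiples of $1/(cn^c)$, for which $V(\ii)|_{\UU_n}$ and $\dd|_{\UU_n}$ have
total variation distance at most $1/n$.
\item[(4)] There are an $\FO$-view $V$ and \ti{} PDBs $\ii_1,\ii_2,\dots$ of
bounded mass such that $V(\ii_n)|_A$ converges to $\dd|_A$ for every finite
$A\subseteq\UU$.
\end{enumerate}
\end{theorem}

The views in the different conditions need not be the same. For given $V$, $c$
and $n$, condition (3) involves only finitely many candidates up to renaming,
each with at most $c^2n^c$ facts.

The main implication is from (4) to (1). We cannot simply take limits of fact
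probabilities. If $\ii_n$ has $n$ facts of probability $1/n$, all these limits
are $0$, although the size of an instance tends to a Poisson distribution.

\subsection{Limits of Tuple-Independent Databases}

We temporarily enlarge the universe to $\UU'\coloneqq\UU\uplus H\uplus X$, with
$H=\{h_1,h_2,\dots\}$ and $X$ countably infinite. For each pattern $g$ over
$\UU\cup H$ that has a blank, we fix \emph{copies} $g^1,g^2,\dots$. They are
facts obtained by filling the blanks of $g$ with distinct elements of $X$. No
element of $X$ is used in two copies, whether of the same pattern or of
different ones.

An \emph{intensity} is a summable family of numbers $\lambda(g)\ge0$, indexed
by the patterns over $\UU\cup H$, with $\lambda(f)\le1$ for facts $f$. It
defines a PDB $\LL_\lambda$ through the following independent choices. Each
fact $f$ over $\UU\cup H$ is included with probability $\lambda(f)$. For each
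$g$ with a blank, the copies $g^1,\dots,g^{K_g}$ are included, where $K_g$ is
Poisson with mean $\lambda(g)$. The result has finite expected size, so it is
almost surely finite.

\begin{lemma}\label{lem:limit}
Let $p_1,p_2,\dots$ describe \ti{} PDBs of the same schema over $\UU\cup H$,
each of mass at most $\mu$. Suppose that for every $\eta>0$ only finitely many
elements $a$ satisfy $\sup_n\ell_{p_n}(a)>\eta$. Then there are an intensity
$\lambda$ and a subsequence along which $P_{p_n}(Q)$ converges to the
probability of $Q$ in $\LL_\lambda$, for all finite $A\subseteq\UU$ and all
$A$-generic $Q$.
\end{lemma}

\begin{proof}
Pass to a subsequence along which $m_{p_n}(g)$ converges for every pattern $g$,
and call the limit $m(g)$. By \eqref{eq:load} and the assumption, for each
$\eta>0$ only finitely many $g$ satisfy $\sup_nm_{p_n}(g)>\eta$. So the
convergence is uniform in $g$. Fatou's lemma gives $\sum_gm(g)\le2^r\mu$.

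For finite $B\subseteq\UU\cup H$ and $g$ over $B$, the limit
$m^B(g)\coloneqq\lim_nm^B_{p_n}(g)$ exists by Lemma~\ref{lem:ie}. It lies in
$[0,m(g)]$ and does not increase as $B$ grows. Let
$\lambda(g)\coloneqq\inf_Bm^B(g)$. In the first identity of Lemma~\ref{lem:ie},
let $n\to\infty$, and then let $B$ exhaust $\UU\cup H$. By dominated
convergence,
\begin{equation}\label{eq:intensity}
m(g)=\sum_{h\text{ refines }g}\lambda(h)
\end{equation}
for all $g$ over $\UU\cup H$. Summing over the patterns with
$\adom(g)=\emptyset$ shows that $\sum_h\lambda(h)\le\mu$. For a fact $f$, the
number $\lambda(f)=m(f)$ is a limit of probabilities. So $\lambda$ is an
intensity.

For an integer $M\ge\mu$, define a \ti{} PDB with fact probabilities $p^{(M)}$
as follows. Each fact $f$ over $\UU\cup H$ has probability $\lambda(f)$. For
each $g$ with a blank, each of $g^1,\dots,g^M$ has probability $\lambda(g)/M$.
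By \eqref{eq:intensity}, a pattern $g$ over $\UU\cup H$ has mass $m(g)$ in this
PDB. A pattern that mentions an element of $X$ is matched by at most one copy,
so it has mass at most $\mu/M$. Therefore
$\limsup_n\delta(p_n,p^{(M)})\le\mu/M$, and Lemma~\ref{lem:lip} gives
\[
\limsup_n\,|P_{p_n}(Q)-P_{p^{(M)}}(Q)|=O(1/M).
\]

Since $A\cap X=\emptyset$, the value of $Q$ depends on the copies only through
their number for each $g$. Under $p^{(M)}$ these numbers are independent and
binomial. The binomial distribution with parameters $M$ and $\lambda(g)/M$ has
total variation distance at most $\lambda(g)^2/M$ from the Poisson distribution
with mean $\lambda(g)$ \cite{LeCam}. So $P_{p^{(M)}}(Q)$ differs from the
probability of $Q$ in $\LL_\lambda$ by at most $\mu^2/M$. Now let $M\to\infty$.
\end{proof}

Next we represent the limit exactly. To generate a Poisson number of copies one
at a time, we would need weights $\lambda(g)/j$, whose sum diverges. We
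generate them two at a time instead.

\begin{lemma}\label{lem:poisson}
Let $\lambda$ be an intensity and $V$ an $\FO$-view with constants from $\UU$.
Then $V(\LL_\lambda)|_\UU\in\FOTI$.
\end{lemma}

\begin{proof}
We first work over $\UU'$. Keep each fact $f$ over $\UU\cup H$ with probability
$\lambda(f)$. For each $g$ with a blank, introduce new facts
$T_{g,1},T_{g,2},\dots$. The fact $T_{g,1}$ carries the arguments of $g^1$. For
$j\ge2$, the fact $T_{g,j}$ carries those of $g^{j-1}$ and $g^j$. Moreover,
$T_{g,j}$ contains an identifier of $g$, an identifier of itself and, if
$j\ge3$, the identifier of $T_{g,j-2}$. Its relation symbol records the
relation symbol of $g$ and $\min\{j,3\}$, so the schema remains finite. Give
$T_{g,j}$ the probability $w_{g,j}/(1+w_{g,j})$, where
\[
w_{g,1}\coloneqq\lambda(g),\qquad
w_{g,j}\coloneqq\frac{\lambda(g)^2}{j(j-1)}\quad(j\ge2).
\]
As $\sum_{g,j}w_{g,j}=\sum_g(\lambda(g)+\lambda(g)^2)<\infty$, this defines a
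\ti{} PDB.

Let $\varphi$ say that $T_{g,j-2}$ is present whenever $T_{g,j}$ is present and
$j\ge3$, and that $T_{g,1}$ and $T_{g,2}$ are never both present. Thanks to the
identifiers, this is a single first-order sentence. It has positive
probability, because it holds when no new fact occurs. It constrains each $g$
separately, and the sets that it permits for $g$ are
$\{T_{g,j}: j\le K,\ j\equiv K \bmod 2\}$ with $K\ge0$. Such a set carries
exactly $g^1,\dots,g^K$. Its probability is proportional to the product of its
weights $w_{g,j}$, which is $\lambda(g)^K/K!$. After conditioning on $\varphi$,
the values of $K$ for the different $g$ are thus independent and Poisson. An
$\FO$-view that unpacks the copies produces $\LL_\lambda$, and we compose it
with $V$.

To return to $\UU$, identify $\UU'$ with $\UU\times\{0,1\}$ so that $u\in\UU$
becomes $(u,0)$. Call the second coordinate the \emph{sort} of an element.
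Store each fact over $\UU'$ as a fact over $\UU$ whose relation symbol also
records the sorts of the arguments. Translate $\varphi$ and the view by
splitting every quantifier into one for each sort, relativized to the elements
and constants that occur with this sort. Equalities between different sorts
become false. Giving all free variables sort $0$ restricts the output to $\UU$.
Now Fact~\ref{fac:cgls}(b) applies.
\end{proof}

\subsection{Proof of the Characterization}

For the exact representations in condition (2), we truncate and then repair the
error.

\begin{lemma}\label{lem:exact}
In Theorem~\ref{thm:compact}, condition (1) implies condition (2).
\end{lemma}

\begin{proof}
Let $\dd=V(\ii_p)$ and let $A$ be finite. Let $D_1,\dots,D_t$ be all instances
of the target schema over $A$, and let $s\ge1$ bound their sizes. For a
truncation $p^\circ$ of $p$, let $\eta$ be the probability that one of the
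removed facts occurs in $\ii_p$. Choose $p^\circ$ so that $e^{2\eta}\le2$ and
$ts(2\eta)^{1/s}\le1$. By independence, the probability of $D_i$ in $\dd|_A$ is
\begin{equation}\label{eq:mixture}
(1-\eta)\Pr_{I\sim\ii_{p^\circ}}\big(V(I)|_A=D_i\big)+\eta_i,
\qquad\text{where }\eta_i\ge0\text{ and }\textstyle\sum_i\eta_i=\eta.
\end{equation}
By the intermediate value theorem, some $x\in[1,2]$ satisfies
$x=\prod_i(1+x\eta_i)$. Let $q_i\coloneqq x\eta_i/(1+x\eta_i)\le2\eta$.

To $p^\circ$ we add a \emph{gadget} of $s$ facts for each $i$. Its $j$th fact
is $R'(u_i,u_j,u_{j'},\bar a)$, where $j'$ is the cyclic successor of $j$ in
$[s]$, $R(\bar a)$ is the $j$th fact of $D_i$, and $R'$ is a new symbol. For
$j>|D_i|$ we use a padding fact $\mathit{Pad}(u_i,u_j,u_{j'})$. Each fact of
gadget $i$ has probability $q_i^{1/s}$, so the added mass is at most $1$. A
gadget is completely present if and only if it has a present fact and each of
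its present facts has a present successor. This is expressed by a first-order
formula that does not depend on $A$. Gadget $i$ is the only complete one with
probability
\[
q_i\prod_{j\ne i}(1-q_j)=\frac{x\eta_i}{\prod_j(1+x\eta_j)}=\eta_i.
\]

We also mark the elements of $A$. In each fact of $p^\circ$, we let the
relation symbol record which positions hold such elements. For each constant
$a$ of $V$ that lies in $A$, we add a fact $\mathit{In}(a)$ of probability $1$.
The new view outputs the content of the complete gadget if there is exactly
one. Otherwise it evaluates $V$ on the facts that stem from $p^\circ$ and keeps
the output facts whose arguments are all marked. By \eqref{eq:mixture}, the
result is $\dd|_A$. Neither the view nor the bound on the mass depends on $A$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:compact}]
Each of (2) and (3) clearly implies (4), and (1) implies (2) by
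Lemma~\ref{lem:exact}. To get (3) from (1), let $\dd=V(\ii_p)$. Every Boolean
function of $V(I)|_{\UU_n}$ is an $A$-generic query on $I$, where $A$ consists
of $\UU_n$ and the constants of $V$. So Theorem~\ref{thm:finite} with $q=cn^c$
gives (3) for a sufficiently large $c$.

Now assume (4). Let $\mu$ bound the masses, and let $\ell_n$ denote the loads
in $\ii_n$. Passing to a subsequence, we may assume that $\ell_n(u_j)$
converges to some $\gamma_j$ for each $j$. Then $\sum_j\gamma_j\le r\mu$ by
\eqref{eq:load}. Passing to a further subsequence and renumbering, we may
assume that $\ell_n(u_j)\le\gamma_j+1/n$ for all $j\le n$.

In $\ii_n$, rename the elements of positive load outside $\UU_n$ to
$h_1,h_2,\dots$, in order of non-increasing load. This does not change
$V(\ii_n)|_A$ once $\UU_n$ contains $A$ and the constants of $V$. After the
renaming, for every $n$ the load of $u_j$ is at most $\gamma_j+1/j$ and the
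load of $h_j$ is at most $r\mu/j$. Both bounds tend to $0$ as $j$ grows. So
Lemma~\ref{lem:limit} yields an intensity $\lambda$ with
$V(\LL_\lambda)|_A=\dd|_A$ for every finite $A\subseteq\UU$. Since instances
are finite, letting $A$ exhaust $\UU$ gives $V(\LL_\lambda)|_\UU=\dd$. By
Lemma~\ref{lem:poisson}, $\dd\in\FOTI$.
\end{proof}

\subsection{On More Explicit Criteria}

One might hope for a criterion in the style of Fact~\ref{fac:cgls}(c) that does
not mention views. The following family shows what stands in the way. Let
$\UU=\NN$, and let $T=(T_n)_{n\ge2}$ with $T_n\subseteq[n]^4$. The instance
$W_n$ consists of the relation $T_n$ and the linear order on $[n]$. The PDB
$\dd_T$ gives $W_n$ a probability proportional to $2^{-n^3}$. We call $T$
\emph{explicit} if $T_n$ can be listed in time polynomial in $n$.

\begin{proposition}\label{pro:explicit}\leavevmode
\begin{enumerate}
\item[(a)] There are $T$ and $T'$ with $|T_n|=|T'_n|$ for all $n$ such that
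$\dd_T\notin\FOTI$ and $\dd_{T'}\in\FOTI$.
\item[(b)] If $\dd_T\in\FOTI$ for all explicit $T$, then
$\mathsf P\ne\mathsf{PSPACE}$.
\item[(c)] If $\dd_T\notin\FOTI$ for some explicit $T$, then some language in
$\mathsf E=\mathsf{DTIME}(2^{O(n)})$ has no Boolean formulas of polynomial size.
\end{enumerate}
\end{proposition}

The proof is in the appendix. By (a), the probabilities, sizes and active
domains of the instances do not determine membership in $\FOTI$. By (b) and
(c), deciding whether all explicit members of this one family are representable
would prove a complexity lower bound, whichever way the answer goes.

\section{Deterministic Query Evaluation}\label{sec:eval}

We fix the schema, a finite set $A$ of constants and an integer $\mu\ge1$ with
$\norm p\le\mu$. Hidden constants may depend on these, and $o(1)$ refers to
$\eps\to0$. The access model is that of \cite[Section 6]{GL19}: the algorithm
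can list the facts $f_1,f_2,\dots$, knows $\norm p$, and has an oracle for
$p_f$. An oracle call, an arithmetic operation on oracle answers and a
comparison of two elements each count as one step. Let $n=n(\eps)$ be the least
positive integer with $\sum_{i>n}p_{f_i}\le\eps/4$.

\begin{theorem}\label{thm:alg}
There is a deterministic algorithm that, given $0<\eps<1/2$, access to $p$ with
$\norm p\le\mu$, and an oracle for an $A$-generic Boolean query $Q$, computes
$P_p(Q)$ with additive error $\eps$. It evaluates $Q$ on $\eps^{-(r-1)-o(1)}$
instances and runs in time
\[
n\cdot\polylog(n/\eps)+\eps^{-(r-1)-o(1)}.
\]
The same time bound holds without the oracle for every fixed $A$-generic query
that is decidable in time $2^{O(|D|)}$.
\end{theorem}

The last statement covers first-order logic, Datalog, fixed-point logic with
counting and monadic second-order logic.

We begin with two simplifications. First, we keep only $f_1,\dots,f_n$ and
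round their probabilities down to $\lceil\log(4n/\eps)\rceil$ binary digits. By
\eqref{eq:couple}, this costs at most $\eps/2$. All numbers used below are then
rationals with $\polylog(n/\eps)$ digits.

Second, we rewrite each fact $f$ as a fact with the relation symbol $f/A$,
whose arguments are the distinct elements of $f$ outside $A$. This produces a
finite schema, possibly with nullary symbols, and commutes with the
permutations that fix $A$ pointwise. \emph{So we may assume that
$A=\emptyset$, that $p$ has finite support, and that no fact in the support
repeats an argument.} We write $m$ for $m_p$. For a specified blank of a
pattern $g$, let $g[a]$ be the result of filling it with $a$. Then
\begin{equation}\label{eq:fill}
\sum_am(g[a])=m(g).
\end{equation}

\subsection{An Expansion into Cores}

For a finite set $F$ of facts, let $p^F\coloneqq\prod_{f\in F}p_f$ and
$\hat Q(F)\coloneqq\sum_{G\subseteq F}(-1)^{|F\setminus G|}Q(G)$. The function
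$\hat Q$ is invariant under isomorphism, and $|\hat Q(F)|\le2^{|F|}$. From
$Q(I)=\sum_{F\subseteq I}\hat Q(F)$ we get $P_p(Q)=\sum_F\hat Q(F)p^F$. Let $k$
be the least positive integer with $9^\mu(2\mu)^k/k!\le\eps/4$. Since
$\sum_{|F|=j}p^F\le\mu^j/j!$,
\begin{equation}\label{eq:cutoff}
\Big|P_p(Q)-\sum_{|F|\le k}\hat Q(F)p^F\Big|
\le\sum_{j>k}\frac{(2\mu)^j}{j!}\le e^{2\mu}\frac{(2\mu)^k}{k!}\le\frac\eps4 .
\end{equation}
The minimality of $k$ gives $k^k\le2^{O(k)}/\eps$, and hence
\begin{equation}\label{eq:k}
k=O\Big(\frac{\log(1/\eps)}{\log\log(1/\eps)}\Big),\qquad
2^k=\eps^{-o(1)},\qquad k^k\le\eps^{-1-o(1)}.
\end{equation}
The sum in \eqref{eq:cutoff} still has superpolynomially many terms, so we
regroup it.

\begin{definition}
A \emph{core} is a multiset $J$ of at most $k$ patterns of positive mass such
that every element of $\adom(J)$ occurs in at least two members of $J$. Its
\emph{weight} is $W(J)\coloneqq\prod_{g\in J}m(g)$. In both places, members are
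counted with multiplicity.
\end{definition}

For a set or multiset $J$ of patterns, let $J/S$ be the multiset of all $g/S$
with $g\in J$. Let $\langle J\rangle$ be an instance obtained by filling all
blanks of all members with pairwise distinct new elements. For a core $J$ with
$S=\adom(J)$, define
\[
\Delta(J)\coloneqq\sum_{T\subseteq S}(-1)^{|S\setminus T|}\,
\hat Q(\langle J/T\rangle),\qquad
\alpha(J)\coloneqq\sum_{F:\,F/S=J}p^F.
\]

\begin{lemma}\label{lem:cores}
We have $\sum_{|F|\le k}\hat Q(F)p^F=\sum_{J\text{ core}}\Delta(J)\alpha(J)$.
Moreover, $|\Delta(J)|\le2^{rk}$ and $0\le\alpha(J)\le W(J)$.
\end{lemma}

\begin{proof}
Let $|F|\le k$ and $p^F>0$, and let $\sh(F)$ be the set of elements that occur
in at least two facts of $F$. The cores $J$ with $F/\adom(J)=J$ are exactly the
multisets $F/S$ with $S\subseteq\sh(F)$. By M\"obius inversion,
\[
\sum_{S\subseteq\sh(F)}\Delta(F/S)=\hat Q(\langle F/\sh(F)\rangle)=\hat Q(F),
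\]
because $\langle F/\sh(F)\rangle$ is isomorphic to $F$. Multiplying by $p^F$
and summing gives the identity. The bound on $\Delta$ follows from
$|\adom(J)|\le rk/2$ and $r\ge2$.

A set $F$ with $F/S=J$ is formed by choosing, for each pattern $g$ of
multiplicity $i$ in $J$, exactly $i$ facts $f$ with $f/S=g$. So $\alpha(J)$ is
the product, over these $g$, of the $i$th elementary symmetric polynomial in
the numbers $p_f$ with $f/S=g$. This factor is at most $m(g)^i$.
\end{proof}

\subsection{The Weights of Cores}

The square roots of the fact probabilities may have an arbitrarily large sum.
For cores the situation is different, because every element is paid for twice.

\begin{lemma}\label{lem:sqrt}
There is a constant $C$, depending only on the schema and $\mu$, such that
\[
\sum_{J\text{ core}}\sqrt{W(J)}\le Z\coloneqq C^k\,k^{(r/2-1)k}.
\]
\end{lemma}

\begin{proof}
For a sequence of patterns, let
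$\Phi(g_1,\dots,g_j)\coloneqq\prod_i\sqrt{m(g_i)}$. Let $Z_j$ be the sum of
$\Phi$ over all sequences of length $j$ that list a core. In each such
sequence, pair up the occurrences of each element, leaving at most one
unpaired. Every element gets at least one pair, and the two positions of a pair
lie in different members. The \emph{shape} of the sequence consists of the
relation symbols, the blank positions, the pairs and the unpaired positions.

Fix a shape with $s$ pairs and $u$ unpaired positions, so that $2s+u\le rj$.
Start from the sequence in which all positions are blank, for which
$\Phi\le\mu^{j/2}$. Fill the pairs one after another. By \eqref{eq:fill} and
the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
\sum_a\sqrt{m(g[a])\,m(h[a])}\le\sqrt{m(g)\,m(h)}.
\end{equation}
So summing over all ways to fill a pair does not increase $\Phi$. Then fill the
unpaired positions. Each takes a value in the set $S$ of elements used for the
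pairs, and
\[
\sum_{a\in S}\sqrt{m(g[a])}\le\sqrt{|S|\,m(g)}\le\sqrt{rj}\,\sqrt{m(g)}.
\]
Hence the shape contributes at most $\mu^{j/2}(rj)^{u/2}$.

A shape is determined by the relation symbols, one of four roles for each
position (blank, unpaired, first or second of a pair), and one of at most
$(rj)^s$ assignments of partners. Since $s+u/2\le rj/2$,
\[
Z_j\le\big(4^r|\tau|\sqrt\mu\big)^j(rj)^{rj/2}.
\]

It remains to remove the ordering. Given a core $J$, reduce all multiplicities
above $2$ to $2$. The result is a core $J'$, say with $j$ members, and
$W(J)\le\mu^kW(J')$. At most $\binom kj\le2^k$ cores lead to the same $J'$, and
$J'$ is listed by at least $j!/2^{j/2}$ sequences. Thus
\[
\sum_J\sqrt{W(J)}\le(2\sqrt\mu)^k\sum_{j=0}^k\frac{2^{j/2}Z_j}{j!}.
\]
The claim follows from $j!\ge(j/e)^j$ and $r\ge2$.
\end{proof}

\subsection{The Algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
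Let $\theta$ be the largest power of two with $\theta\le\eps/(4\cdot2^{rk}Z)$.
Call a core \emph{heavy} if $W(J)\ge\theta^2$. The algorithm outputs the sum of
$\Delta(J)\alpha(J)$ over the heavy cores. By Lemmas~\ref{lem:cores}
and~\ref{lem:sqrt}, the other cores contribute at most
$2^{rk}\theta\sum_J\sqrt{W(J)}\le\eps/4$ in absolute value. Together with the
initial truncation and \eqref{eq:cutoff}, the error is at most $\eps$. The
number of heavy cores is at most
\[
Z/\theta=2^{O(k)}k^{(r-2)k}/\eps\le\eps^{-(r-1)-o(1)},
\]
by \eqref{eq:k}. We have to find them within this budget and evaluate their
terms.

\emph{Preprocessing.} At most $2^rn$ patterns have positive mass. For each such
$g$ and each $i\le k$, store the sum of $p_f^i$ over the facts that match $g$
in a search tree. For each blank of $g$, also store the elements $a$ with
$m(g[a])>0$ in order of non-increasing $m(g[a])$. This takes time
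$n\cdot\polylog(n/\eps)$.

\emph{Enumeration.} Consider two moves on a core $J$: fill one blank with an
element of $\adom(J)$, or fill two blanks in different members with the same
element. Every core that contains an element $a$ arises by a move from a core
of at least the same weight. Indeed, if $a$ occurs three or more times we erase
one occurrence, and otherwise we erase both. So every heavy core can be reached
through heavy cores from one of the at most $(k+1)^{|\tau|}$ cores without
elements. We search along these moves and record the heavy cores found in a
search tree, so that each is processed once.

At a heavy core $J$ there are $O(k^2)$ moves of the first kind. For the second
kind, fix one of the $O(k^2)$ pairs of blanks, in members $g$ and $h$. Filling
them with $a$ multiplies the weight by $\rho_g(a)\rho_h(a)$, where
$\rho_g(a)\coloneqq m(g[a])/m(g)$. The result can only be heavy if
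\[
\max\{\rho_g(a),\rho_h(a)\}^2\ge\theta^2/W(J).
\]
By \eqref{eq:fill}, both $\rho_g$ and $\rho_h$ sum to $1$. So at most
$2\sqrt{W(J)}/\theta$ elements pass this test, and they form initial segments
of two stored lists. As $\sqrt{W(J)}/\theta\ge1$, the time spent at $J$ is
$\polylog(n/\eps)\cdot\sqrt{W(J)}/\theta$. By Lemma~\ref{lem:sqrt}, the whole
search takes time $\polylog(n/\eps)\cdot Z/\theta$.

\emph{Evaluation.} The number $\Delta(J)$ requires at most $2^{rk}$ evaluations
of $Q$, on instances with at most $k$ facts. For $\alpha(J)$ we use the product
formula from the proof of Lemma~\ref{lem:cores}. Applying Lemma~\ref{lem:ie} to
the families $(p_f^i)_f$ expresses each power sum $\sum_{f/S=g}p_f^i$ by
$k^{O(1)}$ stored values. Newton's identities then give the elementary
symmetric polynomials.

The total time is $(n+\eps^{-(r-1)-o(1)})\polylog(n/\eps)$. This has the stated
form, as one sees by distinguishing whether $n\le\eps^{-r}$. Finally, an
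evaluation of $Q$ in time $2^{O(k)}$ costs only a factor $\eps^{-o(1)}$.
\end{proof}

\subsection{A Matching Lower Bound}

\begin{proposition}\label{pro:timelower}
For every $r\ge2$ there is a \ti{} PDB of mass $1$ with one $r$-ary relation
for which the following holds. Suppose that a deterministic algorithm accesses
a query only by evaluating it on instances, and approximates the probability of
every first-order sentence without constants with additive error $\eps$. Then
it makes at least $\eps^{-(r-1)+o(1)}$ evaluations in the worst case.
\end{proposition}

\begin{proof}
Let $\UU=\NN$, and let $\nu$ be the probability distribution on $\NN$
proportional to $1/(a\log^2(a+1))$. Give $R(a_1,\dots,a_r)$ the probability
$\prod_i\nu(a_i)$. The empty instance has some probability $P_0>0$, and the
probability of an instance $F$ lies between $P_0\,p^F$ and $p^F$.

For large $k$, let $M\coloneqq\lceil k/\log k\rceil$, so that $M^r\ge k$. For
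$M<a\le2M$ we have $\Omega(1/(M\log^2M))\le\nu(a)\le1/M$. Let $\mathcal F_k$ be
the set of instances with $k$ facts over these $M$ elements. It has at least
$(M^r/k)^k$ members, so its probability is $s_k\ge k^{-k-o(k)}$. The members of
$\mathcal F_k$ in any one isomorphism class have total probability at most
$M!\,M^{-rk}=k^{-rk+o(k)}$. Given a small $\eps$, choose the largest $k$ with
$s_k\ge4\eps$. It exists because $s_k\le1/k!$, and $s_{k+1}<4\eps$ gives
$k^k\ge\eps^{-1+o(1)}$.

Run the algorithm on the query that is always false, and suppose that it makes
$N$ evaluations. Let $Q'$ hold for the instances that are isomorphic to a
member of $\mathcal F_k$ but not to an evaluated instance. As a finite union of
isomorphism classes, $Q'$ is first-order definable without constants. The
algorithm returns the same number for both queries, so $P_p(Q')\le2\eps$. Hence
$N\cdot k^{-rk+o(k)}\ge s_k-2\eps\ge s_k/2$, and $N\ge k^{(r-1)k-o(k)}$.
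\end{proof}

\section{Concise Summaries}\label{sec:summary}

By Proposition~\ref{pro:factslower}, an approximating \ti{} PDB may need
$\Omega(1/\eps)$ facts. Other representations can be much smaller. A
\emph{summary scheme of precision $b$} assigns a bit string to each \ti{} PDB
of a given schema and of mass at most $\mu$. From this string and an
$\emptyset$-generic Boolean query $Q$ alone, it must be possible to determine
the probability of $Q$ with additive error $2^{-b}$.

\begin{theorem}\label{thm:summary}
For every fixed schema and every fixed $\mu$, there are summary schemes of
precision $b$ with strings of length $2^{O(b/\log b)}$. For the schema with one
ternary and two unary relations and $\mu=1$, length $2^{\Omega(b/\log b)}$ is
necessary, even if only conjunctive queries have to be answered.
\end{theorem}

With $\eps=2^{-b}$, the optimal length is thus
$(1/\eps)^{\Theta(1/\log\log(1/\eps))}$ for that schema. The idea of the upper
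bound is to split each relevant product of pattern masses into its likely and
its unlikely factors. There are few likely patterns, so we store their masses.
A relevant product has few unlikely factors, so we store their joint
contribution as a function of the likely elements in them. Among
$\Theta(\log b)$ possible thresholds between likely and unlikely, there is one
for which these elements are described by $O(b/\log b)$ bits. The full proof is
in the appendix.

\section{Conclusions}

We have shown that infinite tuple-independent PDBs are tied to finite ones more
closely than truncation suggests. First-order definability over them is
equivalent to definability of the finite restrictions with a common view and
bounded mass. For a fixed schema and bounded mass, the rate of convergence does
not affect our bounds on the size of approximations, and it affects our
algorithm only through the time needed to read the input.

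Two questions remain. The constant in Theorem~\ref{thm:finite} is polynomial in
the mass, whereas the constants in Theorem~\ref{thm:alg} are at least
exponential in it. It would be useful to know for which query languages a
polynomial dependence is possible. Moreover, Proposition~\ref{pro:timelower}
concerns black-box algorithms only. It leaves open whether a fixed first-order
query over a schema of higher arity can be evaluated with a smaller exponent.

\appendix
\section*{Appendix: Omitted Proofs}

\subsection*{Proof of Proposition~\ref{pro:explicit}}

\emph{Parts (a) and (b).} Let $T'_n$ consist of the lexicographically first
$\lfloor n^4/2\rfloor$ tuples. It is first-order definable from the order and
its own last tuple, that is, from an instance with $O(n^2)$ facts. Instances of
this size with probabilities proportional to $2^{-n^3}$ satisfy
Fact~\ref{fac:cgls}(c) with $c=1$. So $\dd_{T'}\in\FOTI$.

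Now suppose that $\dd_T=V(\ii_p)$ for some $T$. The probability that $\ii_p$
has at least $n^3$ facts is at most $\norm p^{n^3}/(n^3)!$. For large $n$, this
is less than the probability of $W_n$. So $W_n=V(I)$ for an instance $I$ with
fewer than $n^3$ facts.

Consider all pairs $(V,I)$ in which $|I|<n^3$ and $V$ has a binary description
of length at most $\sqrt n$. The description includes the source schema, with
arities in unary. Up to renaming the elements that are not constants of $V$,
there are $2^{O(n^{3.5}\log n)}$ such pairs. There are $2^{n^4-O(\log n)}$
relations of size $\lfloor n^4/2\rfloor$, and because of the order they give
pairwise non-isomorphic instances. Let $T_n$ be the first of these relations
for which $W_n$ is not isomorphic to $V(I)$ for any of the pairs. It exists for
all large $n$, and otherwise we put $T_n\coloneqq T'_n$. Then
$\dd_T\notin\FOTI$, which proves (a).

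Exhaustive search finds $T_n$ in space polynomial in $n$. If
$\mathsf P=\mathsf{PSPACE}$, then $T$ is explicit. This proves (b).

\emph{Part (c).} Suppose that all languages in $\mathsf E$ have formulas of
polynomial size, and let $T$ be explicit. The language of pairs $(n,\bar a)$
with $\bar a\in T_n$, written in binary, is in $\mathsf E$. So membership in
$T_n$ is computed from the bits of $\bar a$ by a formula of size $\polylog n$.
By Barrington's theorem \cite{Barrington}, it is computed by a branching
program over the group $S_5$ of length at most $(\log n)^d$, for a constant $d$
and large $n$. Each instruction selects a group element according to one bit of
$\bar a$, and the product of these elements determines the answer.

Let $W'_n$ consist of the order and the BIT relation on $[n]$ and a table of
the instructions. It has $O(n^2)$ facts. Addition and multiplication on $[n]$
are first-order definable in $W'_n$ \cite{Immerman}, and so is the element
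selected by each instruction. The product is definable by the usual block
argument. Divide the sequence into blocks of length $\lceil\sqrt{\log n}\rceil$.
For large $n$, all prefix products of one block fit into the bits of a single
element of $[n]$, which can be quantified and checked. This defines the
sequence of block products, and after $2d$ rounds one factor remains.

For the finitely many small $n$, we put $T_n$ itself into $W'_n$ instead of a
program. Then one $\FO$-view maps every $W'_n$ to $W_n$. As in part (a),
Fact~\ref{fac:cgls}(c) gives $\dd_T\in\FOTI$.\qed

\subsection*{Proof of Theorem~\ref{thm:summary}}

\emph{Upper bound.} We may assume that $b$ is large and that $\mu$ is a
positive integer. We use the simplifications and the number $k$ of
Section~\ref{sec:eval} for $\eps=2^{-b}$. Thus $k=O(b/\log b)$, and it suffices
to recover $\sum_{|F|\le k}\hat Q(F)p^F$ with error $\eps/4$.

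\emph{Step 1: Reduction to sums of products.} For a list $G$ of at most $k$
atoms without constants, let $\hom(G)\coloneqq\sum_x\prod_{e\in G}p_{e(x)}$,
where $x$ ranges over all assignments of elements to the variables. Up to
renaming variables, there are $k^{O(k)}=2^{O(b)}$ such lists. Order the facts
of each $F$ in all possible ways and group the resulting sequences by their
equality type. This writes our sum as a linear combination of the analogous
sums over \emph{injective} assignments, with coefficients at most $2^k$ in
absolute value. By M\"obius inversion over the partitions of the variables (see
\cite{Lovasz}), each injective sum is a linear combination of numbers
$\hom(G)$, with coefficients of total absolute value at most
$(rk)!=2^{O(b)}$. All coefficients are independent of $p$.

It therefore suffices to recover every $\hom(G)$ with error $2^{-c_1b}$, for a
suitable constant $c_1$. If an atom repeats a variable, then $\hom(G)=0$.
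Otherwise we sum out the variables that occur in only one atom, which turns
them into blanks. We obtain
\[
\hom(G)=\sum_xw(x),\qquad w(x)\coloneqq\prod_{e\in G}m(e(x)),
\]
where every remaining variable occurs in at least two atoms. Fill these
variables one at a time. Apply \eqref{eq:cs} to two occurrences of the
variable, and note that filling further occurrences cannot increase a mass.
This gives
\begin{equation}\label{eq:homsqrt}
\sum_x\sqrt{w(x)}\le\mu^{k/2}.
\end{equation}

\emph{Step 2: Levels.} The \emph{level} of a pattern $g$ of positive mass is
the least $t\in\{1,2,4,\dots\}$ with $m(g)\ge\mu2^{-t}$. The level of an
element is defined in the same way from its load. By \eqref{eq:load}, there are
$O(2^t)$ patterns and elements of level at most $t$, and the level of a pattern
is at least that of each of its elements.

An assignment $x$ with $w(x)>0$ gives a level to each atom and each variable.
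We call these levels its \emph{profile}. Since $m(g)\le2\mu\,2^{-\lev(g)/2}$,
we have $w(x)\le(2\mu)^k2^{-\sum_e\lev(e)/2}$. By \eqref{eq:homsqrt}, the
assignments with $\sum_e\lev(e)>c_2b$ together contribute at most
$2^{-c_1b-1}$, if the constant $c_2$ is large enough. We discard them. There
remain $2^{O(b)}$ profiles, so it suffices to recover the contribution of each
with error $2^{-c_3b}$, for a suitable constant $c_3$.

\emph{Step 3: Choosing a threshold.} Fix a remaining profile. For a power of
two $t$, call an atom or variable \emph{high} if its level exceeds $t$, and
\emph{low} otherwise. Low atoms contain only low variables. The
\emph{interface} is the set of low variables that occur in high atoms, and its
\emph{cost} is the sum of their levels. An occurrence of a variable $v$ in an
atom $e$ puts $v$ into the interface for exactly $\log(\lev(e)/\lev(v))$ values
of $t$. So the costs for all $t$ add up to at most
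\[
\sum_e\sum_{v\in e}\lev(v)\log\frac{\lev(e)}{\lev(v)}
\le r\sum_e\lev(e)\le rc_2b.
\]
There are $\Omega(\log b)$ powers of two in $[b^{1/3},b^{2/3}]$. For one of
them the cost is at most $c_4b/\log b$, with a constant $c_4$. Fix this $t$,
which depends only on $G$ and the profile. There are at most $c_2b^{2/3}$ high
atoms.

The contribution of the profile is
\begin{equation}\label{eq:split}
\sum_y\Gamma(y|_{\mathrm{interface}})\prod_{e\text{ low}}m(e(y)).
\end{equation}
Here $y$ ranges over the assignments to the low variables that give all low
variables and low atoms their prescribed levels. The number $\Gamma$ is the sum
of $\prod_{e\text{ high}}m(e(y,z))$ over the assignments $z$ to the high
variables that give all high variables and high atoms their prescribed levels.
For the given $p$, it depends only on $t$, the list of high atoms, the levels
in this list, and the values of the interface variables. It is at most $\mu^k$.

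\emph{Step 4: The summary.} Number the elements of level at most $b^{2/3}$ and
record their levels. Record all patterns of level at most $b^{2/3}$, with their
levels and masses. These are $2^{O(b^{2/3})}$ entries. Next, record $\Gamma$
for every threshold in the above range, every list of at most $c_2b^{2/3}$ high
atoms with levels at most $c_2b$ and an interface of cost at most
$c_4b/\log b$, and all values of the interface variables that have the
prescribed levels. Up to renaming variables there are $2^{O(b^{2/3}\log b)}$
such lists, and each has $2^{O(b/\log b)}$ tuples of interface values.

The levels of all variables add up to at most $rc_2b$, so \eqref{eq:split} has
$2^{O(b)}$ terms. Each term is a product of $\Gamma$ and at most $k$ masses.
Hence $O(b)$ binary digits for each recorded number give the required
precision. The summary has length $2^{O(b/\log b)}$.

\medskip
\emph{Lower bound.} Let $N=2^d$ be the largest power of two with $2Nd+6\le b$,
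so that $N=\Omega(b/\log b)$. We use bit strings as elements. For
$S\subseteq\{0,1\}^N$, define a \ti{} PDB as follows. The facts $R_0(0)$ and
$R_1(1)$ have probability $1/4$. For $1\le i\le d$ and strings $v,w$ of length
$2^{i-1}$, the fact $\mathit{Cat}(vw,v,w)$ has probability $4^{-2^i}$. For
$i=d$, we keep this fact only if $vw\in S$. The mass is at most
$1/2+\sum_{i\ge1}2^{-2^i}\le1$.

For $x\in\{0,1\}^N$, let $Q_x$ be the conjunctive query that describes a
complete binary tree of $\mathit{Cat}$-atoms of height $d$ whose $j$th leaf
satisfies $R_{x_j}$. A match must send every node to the string formed by the
leaves below it. So $Q_x$ has probability $0$ if $x\notin S$. If $x\in S$, the
facts required at each height $i\ge1$ are all present with probability at least
$4^{-N}$. Then $Q_x$ has probability at least $4^{-Nd}/16\ge4\cdot2^{-b}$.
Different sets $S$ must therefore have different summaries, and one of these
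has length at least $2^N-1$.\qed

\end{document}
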